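# The Hard-Label Limit of Measure Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Measure propagation classifies the vertices of a graph by minimizing a convex sum of Kullback-Leibler divergences. Hard labels cannot be imposed exactly, since that makes the objective infinite. We ask what the objective computes as the weight $T$ on the labels tends to infinity. For squared loss the answer is the harmonic solution. Here we show that it is a round-by-round elimination vote, which for almost all edge weights is breadth-first search with weighted plurality. A class that loses in round $t$, but keeps positive mass at a neighbor, has probability asymptotic to an explicit constant divided by the $t$-fold iterated logarithm of $T$. We also prove bounds that do not depend on the size of the graph. They show that the minimizer carries out $\log^*T$ rounds of the vote, up to an additive constant, and they extend to the reformulation used for alternating minimization. As a result, on a torus of side $n$ in dimension at least two, the solution without entropy regularization collapses to a constant if and only if $\log^*T=o(n)$. Finally, there are trees on which a prediction changes at a label weight that is a tower of exponentials of height linear in the number of vertices.

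**Keywords:** graph-based semi-supervised learning, Kullback-Leibler divergence, hard labels, plurality vote, iterated logarithm

## 1. Introduction

Graph-based semi-supervised learning (SSL) trades agreement with the given labels against smoothness along the edges of a graph. When the labels are reliable, it is natural to give them a very large weight. With squared loss this is harmless. As the weight grows, the solution approaches the one in which labeled vertices are clamped to their labels, which is the harmonic solution of Zhu et al. (2003).

Subramanya and Bilmes (2011) attach a probability measure to each vertex and replace squared loss by Kullback-Leibler divergence (KLD). They optimize a reformulation of this objective by alternating minimization (AM), and call the method measure propagation. Their objective has no clamped version. If one vertex gives probability zero to a class, a finite objective forces its neighbors to do the same. The zero spreads until it meets a vertex labeled with that class.

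The minimizer nevertheless exists for every finite label weight, and it lies in a compact set. *What does it become when the labels are trusted completely?* To our knowledge this question has not been raised. Limits of graph-based learners have been studied for quadratic and $p$-Laplacian regularizers (Nadler et al., 2009; El Alaoui et al., 2016; Slepčev and Thorpe, 2019; Dunlop et al., 2020), but on a finite graph those regularizers are finite at the clamped labels.

Since KLD is locally quadratic, one might expect a nonlinear version of the harmonic solution. The limit is instead combinatorial, and it is approached extremely slowly. Our results are as follows.

1. On every connected graph, the minimizer converges as the label weight $T$ grows. The limit is supported on the survivors of an elimination vote, and it minimizes an explicit convex function over them. For hard labels and generic weights it is computed by one breadth-first search (Section 3).

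2. We obtain exact asymptotics in the scales $\log T,\ \log\log T,\ \log\log\log T,\dots$, with one new scale for each round of the vote. This includes an expansion of the optimal value up to $o(1)$ (Section 3).

3. We determine how many rounds are carried out at finite $T$, uniformly in the size of the graph. If $\alpha$ is the coupling parameter of the AM reformulation, the number is $\min\{\log^*T,\log^*\alpha\}$ up to an additive constant (Section 4).

4. We find the threshold at which a large label weight prevents collapse to a constant on a torus. We also show that the predicted classes can take a tower of exponentials to settle (Section 6).

## 2. Graph and Objectives

Let $\mathcal G=(V,E)$ be a finite connected graph with at least two vertices. The weights $w_{ij}=w_{ji}$ are positive on edges and zero elsewhere, with $w_{ii}=0$, and $d_i=\sum_jw_{ij}$. The set of classes $\mathrm Y$ has size $K\ge2$, and $\triangle$ is the probability simplex over $\mathrm Y$.

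Each vertex $i$ in the labeled set $V_l$ carries a label $r_i\in\triangle$. The label is *hard* if it is a point mass $\delta_y$. We assume that every class has positive probability under some label. We write $h(i)$ for the distance from $i$ to $V_l$. All distances count edges and ignore weights.

The objective $\mathcal C_{KL}$ of Subramanya and Bilmes (2011) has a graph coefficient $\mu$ and an entropy coefficient $\nu$. Dividing it by $\mu$ and setting $T=1/\mu$ and $\kappa=\nu/\mu\ge0$ gives

$$F_T(\mathrm p)=T\sum_{i\in V_l}D_{KL}(r_i\|p_i)+\sum_{i,j}w_{ij}D_{KL}(p_i\|p_j)-\kappa\sum_iH(p_i),\qquad \mathrm p\in\triangle^V,$$

where $H$ is Shannon entropy. Their AM reformulation $\mathcal C_{MP}$ becomes

$$F_{T,\alpha}(\mathrm p,\mathrm q)=T\sum_{i\in V_l}D_{KL}(r_i\|q_i)+\sum_{i,j}w_{ij}D_{KL}(p_i\|q_j)+\alpha\sum_iD_{KL}(p_i\|q_i)-\kappa\sum_iH(p_i).$$

We allow $\alpha\in(0,\infty]$. The value $\alpha=\infty$ means that $\mathrm q=\mathrm p$ and the objective is $F_T$. Throughout, $T>1$, logarithms are natural, and

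$$m_i(y)=\sum_jw_{ij}p_j(y)$$

is the mass of class $y$ around vertex $i$.

**Lemma 1** *For every $T$ and $\alpha$ there is a unique minimizer, and all of its entries are positive.*

**Proof** The objective is lower semicontinuous on a compact set and finite at the uniform measures, so a minimizer exists. Finiteness gives $q_j(y)>0$ when $r_j(y)>0$. It also rules out $p_i(y)>0=q_j(y)$ when $i$ and $j$ are equal or adjacent. By connectivity this proves positivity for $\alpha=\infty$.

For finite $\alpha$, minimality also rules out $p_i(y)=0<q_j(y)$ for such $i,j$. Indeed, in the direction of the uniform measures that term has derivative $-\infty$, and by convexity no term has derivative $+\infty$. Positivity again follows by connectivity.

Every term is affine on the segment between two minimizers. Hence they agree on $q_j(y)$ whenever $r_j(y)>0$. Since $x\log(x/z)$ is affine only along rays, they also agree on the ratios $p_i(y)/q_j(y)$ for equal or adjacent $i,j$. So they coincide. ■

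We denote the minimizer of $F_T$ by $\mathrm p^T$.

## 3. The Hard-Label Limit

In this section the graph, the labels and $\kappa$ are fixed, $\alpha=\infty$, and $T\to\infty$. The relevant scales are

$$L_0=T,\qquad L_{t+1}=\log L_t .$$

The following informal picture explains them. A labeled vertex pushes an excluded class down to probability about $1/T$. A neighbor then pays about $\log T$ per unit of mass that it gives to this class. It therefore behaves like a labeled vertex of weight $\log T$, and its own neighbors pay about $\log\log T$. At each scale, a vertex keeps the classes for which it pays least.

### 3.1 The Elimination Vote

**Definition 2** *A labeled vertex holds the set $S_i^t=\operatorname{supp}r_i$ at all times $t\ge0$. An unlabeled vertex starts with $S_i^0=\mathrm Y$. In round $t\ge1$ it computes*

$$v_i^t(y)=\sum_{j:\,y\in S_j^{t-1}}w_{ij},\qquad S_i^t=\operatorname*{argmax}_{y\in S_i^{t-1}}v_i^t(y),$$

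*keeping all maximizers. The elimination time is $\tau(i,y)=\min\{t:y\notin S_i^t\}$, or $\infty$ if there is no such $t$. If $1\le t=\tau(i,y)<\infty$, the margin is*

$$g_i(y)=\max_{z\in S_i^{t-1}}v_i^t(z)-v_i^t(y)>0 .$$

*If $\tau(i,y)=0$, we put $g_i(y)=1$.*

The vote stops once a round eliminates nothing, so it lasts at most $K|V|$ rounds. Let $S_i^\infty$ be the final sets, and let $X=\{(i,y):\tau(i,y)<\infty\}$ be the set of eliminated pairs. Put

$$a_i^s(y)=\sum_{j:\,\tau(j,y)=s}w_{ij},\qquad \bar a_i^s=\min_{z\in S_i^s}a_i^s(z).$$

We call the weights *generic* if no two distinct sets of edges at a common vertex have equal total weight. Almost all weights on a given graph are generic.

**Lemma 3**

*(a) Let $i$ be unlabeled. Then $a_i^s(y)=\bar a_i^s$ if $\tau(i,y)>s+1$, and $a_i^s(y)=\bar a_i^s+g_i(y)$ if $\tau(i,y)=s+1$.*

*(b) Always $\tau(i,y)\ge h(i)$. If every labeled vertex nearest to $i$ has the label $\delta_y$, then $S_i^{h(i)}=\{y\}$.*

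*(c) For hard labels and generic weights, $S_i^{h(i)}=\{\hat y_i\}$. Here $\hat y_i$ is the given class on $V_l$, and elsewhere*

$$\hat y_i=\operatorname*{argmax}_y\ \sum_{j:\ h(j)=h(i)-1,\ \hat y_j=y}w_{ij}.\tag{1}$$

**Proof** We have $v_i^{s+1}(y)=v_i^s(y)-a_i^s(y)$, where $v_i^0=d_i$. All members of $S_i^s$ have the same score $v_i^s$, which gives (a).

A neighbor that holds all of $\mathrm Y$ adds the same amount to every score. By induction, $S_i^t=\mathrm Y$ for $t<h(i)$, and round $h(i)$ is decided by the neighbors $j$ with $h(j)=h(i)-1$. The labeled vertices nearest to such a $j$ are among those nearest to $i$. Parts (b) and (c) follow by induction on $h(i)$. ■

### 3.2 The Limit and the Rate of Approach

Ties that survive the vote are handled by a second objective. Let

$$\mathcal S=\{\mathrm p\in\triangle^V:\ p_i=r_i\text{ on }V_l,\ \ \operatorname{supp}p_i\subseteq S_i^\infty\text{ for all }i\},$$

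and define

$$F_*(\mathrm p)=\sum_{i,j,y}w_{ij}\,p_i(y)\log\frac{p_i(y)}{\tilde p_j(y)}-\kappa\sum_iH(p_i),\qquad
\tilde p_j(y)=\begin{cases}p_j(y)&(j,y)\notin X,\\[2pt] \dfrac{m_j(y)}{e\,g_j(y)}&(j,y)\in X.\end{cases}$$

Since $\tilde{\mathrm p}$ is linear in $\mathrm p$, the function $F_*$ is convex, lower semicontinuous and bounded below on $\triangle^V$. It is strictly convex if $\kappa>0$. It is finite and continuous at every $\mathrm p$ that is positive outside $X$.

**Theorem 4 (Hard-label limit, see Appendix A)** *The limit $\mathrm p^*=\lim_{T\to\infty}\mathrm p^T$ exists. Writing $m_i^*(y)=\sum_jw_{ij}p_j^*(y)$, we have:*

*(a) $\mathrm p^*$ lies in $\mathcal S$ and minimizes $F_*$ over $\mathcal S$.*

*(b) For every $(i,y)\in X$,*

$$\lim_{T\to\infty}L_{\tau(i,y)}\,p_i^T(y)=\frac{m_i^*(y)}{g_i(y)}.$$

*(c) The optimal value satisfies*

$$\min F_T=\sum_{(i,y)\in X}m_i^*(y)\,L_{\tau(i,y)+1}+F_*(\mathrm p^*)+o(1).$$

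Part (a) determines $\mathrm p^*$ whenever $\kappa>0$, and whenever the vote leaves one class at each unlabeled vertex. Combining the theorem with Lemma 3 gives the following.

**Corollary 5** *For hard labels, generic weights and any $\kappa\ge0$, we have $p_i^T\to\delta_{\hat y_i}$, where $\hat y$ is the breadth-first plurality labeling (1). For each $y\ne\hat y_i$,*

$$\lim_{T\to\infty}\ p_i^T(y)\cdot\underbrace{\log\log\cdots\log}_{h(i)\text{ times}}\,T=\frac1{g_i(y)}\sum_{j:\,\hat y_j=y}w_{ij}.$$

As an example, take the path $0,1,2,3$ with successive weights $\varepsilon,1,1$. Label vertex $0$ with class $+$ and vertex $3$ with class $-$. For small $\varepsilon$, vertex $1$ plainly belongs with vertex $3$, and the harmonic solution gives it probability $1/(1+2\varepsilon)$ of class $-$. The vote, however, eliminates class $-$ at vertex $1$ in the first round. Theorem 4 gives

$$p_1^T(-)\sim\frac1{\varepsilon\log T},\qquad m_1^*(-)=1 .$$

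In the limit, a shorter path to a label prevails however light its edges are.

## 4. Depth of the Vote under Alternating Minimization

Theorem 8 of Subramanya and Bilmes (2011) asserts that, for a suitable finite $\alpha$, the minimizer of $F_{T,\alpha}$ has $\mathrm p=\mathrm q=\mathrm p^T$. The example above shows that this is not true in general.

**Corollary 6** *On the four-vertex path, for all sufficiently large $T$, there is no finite $\alpha$ for which $(\mathrm p^T,\mathrm p^T)$ minimizes $F_{T,\alpha}$.*

**Proof** Optimality in $q_1$ gives $(d_1+\alpha)q_1=m_1+\alpha p_1$. If $q_1=p_1$, this says that $d_1p_1=m_1$. But $p_1^T(-)\to0$ and $m_1(-)\to1$. ■

We therefore keep $\alpha$ as a second parameter, and we now let the graph vary as well. Extend the scales by

$$L_0=T,\qquad L_{t+1}=\min\{\log L_t,\alpha\},$$

and define the *depth* $R$ as the least $t$ with $L_t\le1$. If $\log^*x$ denotes the number of logarithms needed to bring $x$ to at most $1$, then

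$$R=\min\{\log^*T,\ 1+\log^*\alpha\}.$$

For $B\ge2$, call a problem *$B$-bounded* if $K$, $\kappa$ and all $d_i$ are at most $B$, and all nonzero $w_{ij}$ and $r_i(y)$ are at least $1/B$. This does not restrict the number of vertices or labels.

**Theorem 7 (Depth of the vote, see Appendix B)** *For every $B$ there is a constant $A\ge1$ with the following property. Let $(\mathrm p,\mathrm q)$ be the minimizer of a $B$-bounded problem, with any $T>1$ and $\alpha\in(0,\infty]$.*

*(a) Suppose that all margins are at least $1/B$. If $t=\tau(i,y)$ satisfies $1\le t\le R-A$, then*

$$\frac{m_i(y)}{A\,L_t}\le q_i(y)\le\frac A{L_t}.$$

*(b) Let $Z_y=\{j\in V_l:r_j(y)=0\}$. If $i$ is at distance at least $R$ from $Z_y$, then*

$$q_i(y)\ge\frac{m_i(y)}A .$$

The condition on margins holds automatically for integer weights. Part (a) says that the minimizer follows the vote for $R-O(1)$ rounds. Part (b) says that the vote gets no further. At distance $R$ from the labels that exclude a class, its probability cannot be suppressed below a fixed fraction of the surrounding mass.

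For a fixed graph with hard labels and generic weights, part (a) shows that $q_i\to\delta_{\hat y_i}$ at every unlabeled vertex whenever $T$ and $\alpha$ both tend to infinity, at any relative speed. If $\alpha$ stays fixed, the depth stays bounded however large $T$ is.

## 5. Connections to Other Approaches

### 5.1 Squared-Loss and Power-Law Regularizers

For squared loss, the minimizer is a bounded rational function of $T$. It is therefore within $O(1/T)$ of its limit at every vertex. Under KLD the rate loses one logarithm per edge.

The closest results that we know obtain combinatorial labelings by sending an exponent in the regularizer to infinity. They include the shortest-path and watershed limits of Couprie et al. (2011), and the shortest-path limit of $p$-resistances (Alamgir and von Luxburg, 2011). Najman (2017) derives the power watershed from $\Gamma$-convergence with a hierarchy of scales. There the hierarchy comes from raising the edge weights to a large power. Here the regularizer never changes, and the minimizer generates the hierarchy itself.

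### 5.2 Majority Rules (Haffari and Sarkar, 2007)

Propagating labels by majority is a familiar idea. Haffari and Sarkar (2007) derive such a rule as coordinate descent on a non-convex bilinear objective, and show that it reaches a locally minimal cut. In their rule a vertex may change its class. In Definition 2 eliminations are permanent, and the outcome describes the global minimizer of a convex objective.

### 5.3 Boundary Behavior of Entropic Problems

Error bounds that weaken with each step along a chain of faces go back to Sturm (2000). Lindstrom et al. (2023) compose such bounds for general cones, and find a logarithmic bound for the exponential cone, which is the cone used to model KLD. The sets $S_i^t$ also describe a chain of faces. Those results bound the distance to a nonempty feasible set, whereas our clamped problem has no point of finite value and its limit has to be identified. Distance layers around a support also govern the boundary behavior of the entropy Hessian studied by Zhang and Zhang (2026).

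Our proof of Theorem 4 follows the usual scheme of $\Gamma$-convergence (Dal Maso, 1993). The function $F_*$ plays the role of a renormalized energy in the sense of Bethuel et al. (1994).

## 6. Behavior on Large Graphs

In this section $\alpha=\infty$ and $\kappa=0$, so $R=\log^*T$. We first show that a random walk controls the solution beyond the depth of the vote.

**Lemma 8 (see Appendix C)** *For a $B$-bounded problem, let $\gamma=1/(2AB)$ and $u_i=p_i^T(y)^\gamma$. Then $\sum_jw_{ij}(u_j-u_i)\le0$ at every unlabeled vertex $i$ whose distance from $Z_y$ exceeds $R$.*

With few labels and many unlabeled points in dimension at least two, the squared-loss solution is nearly constant away from the labels (Nadler et al., 2009; Calder et al., 2023). This happens even when the labels are clamped. Remedies include changing the exponent (El Alaoui et al., 2016) and reweighting the edges (Calder and Slepčev, 2020). For KLD a large label weight is itself a remedy, and we can say how large it must be.

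**Theorem 9 (Threshold for collapse, see Appendix C)** *Fix $d\ge2$, $K\ge2$ and $\varepsilon>0$. On the torus $\mathbb Z_n^d$ with unit weights, place a fixed number of hard labels at mutual distances at least $\varepsilon n$, with every class present. Let $\mathrm p$ be the minimizer for label weight $T_n>1$, and let $\bar p$ be its average over the vertices. Then*

$$n^{-d}\sum_i\|p_i-\bar p\|_1\to0\quad\text{if and only if}\quad\frac{\log^*T_n}{n}\to0 .$$

The slow convergence also affects the predicted class $\operatorname{argmax}_yp_i^T(y)$. Consider a $B$-bounded problem with integer weights. By Theorem 7(a), each unlabeled vertex with a single surviving class predicts that class once $\log^*T\ge K|V|+O(1)$. The next result shows that a tower of linear height can be necessary.

**Theorem 10 (Late change of prediction, see Appendix C)** *There is an absolute constant $C$ such that, for every integer $k\ge C$, there is a two-class problem with hard labels and the following properties. Its graph is an unweighted tree with at most $Ck$ vertices and maximum degree three. At one vertex, the prediction is $-$ whenever $T\ge C$ and $\log^*T\le k$, and it is $+$ whenever $\log^*T\ge2k+C$.*

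## 7. Discussion

### 7.1 Practical Parameter Values

The experiments of Subramanya and Bilmes (2011) use label weights up to $10^8$, for which $\log^*T=4$. They take $\alpha\in\{1,2\}$, for which $R\le2$. These settings are far from the limit of Theorem 4. Our constants are not optimized, and we make no numerical prediction at such values. What the results show is that a very small $\mu$ cannot be regarded as an approximation to clamping, as it can for squared loss.

### 7.2 Cases Not Covered

When $\kappa=0$ and ties survive the vote, we do not claim that $F_*$ has a unique minimizer. If it has several, Theorem 4 does not say which one is selected. Theorems 9 and 10 concern the original objective without entropy regularization. We have also not determined the limiting profile on the torus when $\log^*T_n$ is proportional to $n$.

## 8. Conclusions

The hard-label limit of the KLD objective is governed by an elimination vote, and generically it is breadth-first plurality. Each further round of the vote costs one more exponential in the label weight and in the AM coupling parameter. This determines how far the vote reaches, when the solution collapses on a torus, and how late a prediction can change.

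## Appendix A. Proof of the Hard-Label Limit

Let $\psi(x,z)=x\log(x/z)-x+z$. Applying $\log s\le s-1$ to $s=\sqrt{z/x}$ gives

$$\psi(x,z)\ge(\sqrt x-\sqrt z)^2.\tag{2}$$

Define the finite sums

$$c_i(y)=\sum_{s\ge0}a_i^s(y)L_{s+1},\qquad
\beta_i=\begin{cases}\langle r_i,c_i\rangle&i\in V_l,\\ \sum_{s\ge0}\bar a_i^sL_{s+1}&i\notin V_l.\end{cases}$$

For $(i,y)\in X$, let $\Lambda_i(y)=T$ if $i$ is labeled, and $\Lambda_i(y)=c_i(y)-\beta_i$ otherwise. By Lemma 3(a), $c_i(y)=\beta_i$ when $i$ is unlabeled and $y\in S_i^\infty$. The same lemma, together with $L_{s+1}=o(L_s)$, gives

$$\Lambda_i(y)=(1+o(1))\,g_i(y)\,L_{\tau(i,y)}\qquad\text{for }(i,y)\in X.\tag{3}$$

We take $T$ large enough that $\Lambda_i(y)>d_i$ on $X$.

**Lemma 11** *Uniformly over positive $\mathrm p\in\triangle^V$,*

$$F_T(\mathrm p)=\sum_i\beta_i+F_*(\mathrm p)+\Psi(\mathrm p)+\sum_{i\in V_l}\langle p_i-r_i,c_i\rangle+o(1),$$

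*where*

$$\Psi(\mathrm p)=\sum_{(j,y)\in X}\psi\big(m_j(y),\Lambda_j(y)p_j(y)\big)+T\sum_{i\in V_l}\sum_{y\in S_i^0}\psi\big(r_i(y),p_i(y)\big)\ \ge0 .$$

**Proof** We suppress the arguments $(j,y)$ in sums over $X$. By the definition of $F_*$,

$$F_T-F_*=T\sum_{i\in V_l}D_{KL}(r_i\|p_i)+\sum_Xm\log\frac m{e\,g\,p}.$$

We use the two identities

$$m\log\frac m{e\,g\,p}=\psi(m,\Lambda p)-\Lambda p+m\log\frac\Lambda g,$$

$$D_{KL}(r_i\|p_i)=\sum_{y\in S_i^0}\psi(r_i(y),p_i(y))+\sum_{y\notin S_i^0}p_i(y).$$

At labeled vertices $\Lambda=T$, so the terms $-\Lambda p$ cancel $T$ times the last sum. By (3), $\log(\Lambda/g)=L_{\tau+1}+o(1)$. Since $m$ is bounded and the weights are symmetric,

$$\sum_Xm\log\frac\Lambda g=\sum_i\langle p_i,c_i\rangle+o(1).$$

At an unlabeled vertex, $\langle p_i,c_i\rangle-\sum_{y\notin S_i^\infty}\Lambda_i(y)p_i(y)=\beta_i$. At a labeled vertex, $\langle p_i,c_i\rangle=\beta_i+\langle p_i-r_i,c_i\rangle$. Adding these contributions proves the lemma. ■

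**Proof of Theorem 4**

*Existence of the limit.* The real field with exponentiation is o-minimal (Wilkie, 1996). In an o-minimal structure, every definable function of one variable is eventually monotone (van den Dries, 1998, Chapter 3). By Lemma 1, each map $T\mapsto p_i^T(y)$ is definable with real parameters. It is bounded, so it converges.

*Upper bound.* Let $\mathrm p^\circ\in\mathcal S$ be positive outside $X$. Set $x=\mathrm p^\circ$ outside $X$, and on $X$ let $x$ solve

$$x_j(y)=\frac1{\Lambda_j(y)}\sum_iw_{ij}x_i(y).$$

The right side defines a contraction of $[0,1]^X$. Hence a solution exists, and $x_j(y)\le d_j/\Lambda_j(y)$ on $X$. It is positive. Otherwise a zero of $x_\cdot(y)$ would spread to all vertices, including one with $r_i(y)>0$.

Normalize by $p_j=x_j/\|x_j\|_1$. The normalizers are $1+o(1)$ everywhere, and $1+O(1/T)$ on $V_l$. Therefore $\mathrm p\to\mathrm p^\circ$, and $\|p_i-r_i\|_1=O(1/T)$ on $V_l$. Also $m_j(y)/(\Lambda_j(y)p_j(y))\to1$ on $X$. The first sum in $\Psi(\mathrm p)$ thus tends to zero. The second is $O(1/T)$, because $\psi$ vanishes to second order on the diagonal.

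Since $c_i=O(\log T)$, Lemma 11 gives $F_T(\mathrm p)=\sum_i\beta_i+F_*(\mathrm p^\circ)+o(1)$. By convexity, the infimum of $F_*$ over such $\mathrm p^\circ$ equals its infimum over $\mathcal S$. Hence

$$F_T(\mathrm p^T)\le\sum_i\beta_i+\inf_{\mathcal S}F_*+o(1).\tag{4}$$

*Lower bound.* The right side of (4) is $O(\log T)$, and the graph and entropy terms are bounded below. Pinsker's inequality therefore gives $\|p_i^T-r_i\|_1=O(\sqrt{(\log T)/T})$ on $V_l$. In particular $\langle p_i^T-r_i,c_i\rangle\to0$. Lemma 11 and (4) now yield

$$F_*(\mathrm p^T)+\Psi(\mathrm p^T)\le\inf_{\mathcal S}F_*+o(1).\tag{5}$$

So $\Psi(\mathrm p^T)$ is bounded, and by (2) so is $\Lambda_j(y)p_j^T(y)$ on $X$. It follows that $\mathrm p^*\in\mathcal S$. Lower semicontinuity and (5) then give

$$F_*(\mathrm p^T)\to F_*(\mathrm p^*)=\inf_{\mathcal S}F_*,\qquad\Psi(\mathrm p^T)\to0 .$$

This proves (a). By (2), $\Lambda_j(y)p_j^T(y)\to m_j^*(y)$ on $X$, and (3) gives (b). Finally, since $\mathrm p^*\in\mathcal S$,

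$$\sum_i\beta_i=\sum_i\langle p_i^*,c_i\rangle=\sum_{(j,y)\in X}m_j^*(y)L_{\tau(j,y)+1},$$

and Lemma 11 gives (c). ■

## Appendix B. Proof of the Depth Bounds

In this appendix $C$ denotes constants that depend only on $B$, and $1/\infty=0$. Let $T_i=T$ on $V_l$. At other vertices let $T_i=0$ and $r_i=0$. At the minimizer, define

$$\rho_i(y)=\frac{m_i(y)}{q_i(y)},\qquad \xi_i(y)=m_i(y)+T_ir_i(y)-(d_i+T_i)q_i(y),$$

$$f_i(y)=\sum_jw_{ij}\log\frac{p_i(y)}{q_j(y)}+\kappa\log p_i(y).$$

Note that $\sum_y\xi_i(y)=0$. For adjacent $i,j$ we have $p_i(y)\le Bm_j(y)$, and so

$$2B\log p_i(y)+\sum_jw_{ij}\log\frac1{q_j(y)}\ \le\ f_i(y)\ \le\ \sum_jw_{ij}\log\big(B\rho_j(y)\big).\tag{6}$$

**Lemma 12** *Let $\phi_i(y)=\alpha\log(q_i(y)/p_i(y))$ if $\alpha<\infty$, and $\phi_i(y)=\xi_i(y)/q_i(y)$ if $\alpha=\infty$. Then $\phi_i(y)-f_i(y)$ does not depend on $y$, and*

$$\frac{\xi_i(y)}{q_i(y)}\le\phi_i(y)\le\frac{\xi_i(y)}{p_i(y)},\qquad \phi_i(y)\le f_i(y)+\kappa\log K,\qquad q_i(y)=p_i(y)+\frac{\xi_i(y)}\alpha .\tag{7}$$

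**Proof** The minimizer is interior by Lemma 1. In both cases, the derivative of the objective in $p_i(y)$ is $f_i(y)-\phi_i(y)$ plus a term independent of $y$. This gives the first claim.

For finite $\alpha$, optimality in $q_i$ reads $(T_i+d_i+\alpha)q_i=T_ir_i+m_i+\alpha p_i$, that is, $\xi_i=\alpha(q_i-p_i)$. The first pair of inequalities then follows from $1-1/x\le\log x\le x-1$. For $\alpha=\infty$ they are equalities.

Finally, $\langle p_i,\phi_i\rangle\le\sum_y\xi_i(y)=0$, while $\langle p_i,f_i\rangle\ge-\kappa H(p_i)\ge-\kappa\log K$. So the common value of $\phi_i(y)-f_i(y)$ is at most $\kappa\log K$. ■

We record three consequences. First, at an unlabeled vertex,

$$\rho_i(y)-B\le\phi_i(y)\le\frac B{p_i(y)},\qquad q_i(y)\le p_i(y)+\frac B\alpha.\tag{8}$$

Second, suppose that $M\ge1$ bounds $\rho_j(y)$ at all neighbors $j$ of a vertex $i$. Then (6), (7) and $\xi_i(y)/q_i(y)\le\alpha$ give

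$$\frac{m_i(y)+T_ir_i(y)}{q_i(y)}\le T_i+C+\min\{\alpha,B\log M\}.\tag{9}$$

Third, take $M=\max\{1,\max_{i,y}\rho_i(y)\}$ in (9). Then $M\le T+C+B\log M$, so $M\le CT$. If $T$ exceeds a constant depending on $B$, the same inequality and (9) give

$$\rho_i(y)\le2T,\qquad q_i(y)\ge\tfrac34r_i(y)\qquad\text{for all }i,y.\tag{10}$$

**Proof of Theorem 7(b)** Fix $y$. Let $M_h$ be the maximum of $1$ and the values $\rho_i(y)$ at distance at least $h$ from $Z_y$. For $i\notin Z_y$ we have $T_ir_i(y)\ge T_im_i(y)/B^2$. The left side of (9) is then at least $(1+T_i/B^2)\rho_i(y)$. Dividing by $1+T_i/B^2$ gives

$$M_h\le C+\min\{\alpha,B\log M_{h-1}\}\quad(h\ge1),\qquad M_0\le CL_0 .$$

Choose $A_1\ge1$ with $A_1\ge C+B\log A_1+B$. If $1\le h\le R$ and $M_{h-1}\le A_1L_{h-1}$, then

$$M_h\le C+B\log A_1+BL_h\le A_1\max\{1,L_h\}.$$

Since $L_h>1$ for $h<R$ and $L_R\le1$, induction gives $M_R\le A_1$. ■

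**Proof of Theorem 7(a)** Let $L_*$ be a sufficiently large constant depending only on $B$. We have $L_{R-1}>1$ and $L_{s-1}\ge e^{L_s}$. For $A$ large, $t\le R-A$ therefore implies $L_t\ge L_*$. We may thus assume $L_1\ge L_*$, so that both $T$ and $\alpha$ are large.

We prove the following for every $t\ge0$ with $L_t\ge L_*$:

$$q_i(y)\le\frac{7B^2}{L_t}\ \text{ if }\tau(i,y)=t,\qquad\qquad\rho_i(y)\le2BL_t\ \text{ if }\tau(i,y)\ge t.\tag{11}$$

This implies (a).

*The case $t=0$.* The second bound follows from (10). For the first, let $i$ be labeled with $r_i(y)=0$, and abbreviate $p=p_i(y)$ and $q=q_i(y)$. Some class $z$ has $\xi_i(z)\ge0$, and hence $\phi_i(z)\ge0$. By (6) and (10),

$$\phi_i(y)\ge f_i(y)-f_i(z)\ge2B\log p-2B\log T.\tag{12}$$

Also $p\,\phi_i(y)\le\xi_i(y)\le B-Tq$. Since $p\log(1/p)\le1/2$, we obtain

$$Tq\le2B+2Bp\log T.\tag{13}$$

In particular $q\le T^{-3/4}$. We claim that $p\le T^{-1/2}$. This is clear if $\alpha=\infty$. Otherwise (12) gives

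$$(\alpha+2B)\log p\le\alpha\log q+2B\log T\le-(3\alpha/4-2B)\log T,$$

which proves the claim as soon as $\alpha\ge12B$. Substituting in (13) gives $q\le3B/T$.

*The inductive step.* Let $t\ge1$, and assume (11) for all smaller indices. Put $\lambda=\log L_{t-1}$, so that $L_t=\min\{\lambda,\alpha\}\ge L_*$. Let $M$ be the maximum of $1$ and the values $\rho_j(y)$ over all pairs with $\tau(j,y)\ge t$. For unlabeled $i$, put

$$\theta_i(y)=\sum_{s<t}a_i^s(y)\log L_s .$$

The induction hypothesis and (6) give

$$\theta_i(y)-C+2B\log p_i(y)\le f_i(y)\le\theta_i(y)+C+B\log M.\tag{14}$$

Here $C$ does not depend on $t$, because the total weight at $i$ is at most $B$. By Lemma 3(a),

$$\theta_i(y)-\theta_i(z)=\big(a_i^{t-1}(y)-a_i^{t-1}(z)\big)\lambda\qquad\text{for }y,z\in S_i^{t-1}.\tag{15}$$

We first bound $M$. Let $i$ be unlabeled and let $z$ maximize $q_i$, so $q_i(z)\ge1/B$. The induction hypothesis forces $z\in S_i^{t-1}$. By (8), $p_i(z)\ge1/(2B)$ and $\phi_i(z)\le2B^2$. For $y\in S_i^{t-1}$, equations (8), (14) and (15) give

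$$\rho_i(y)\le B+\phi_i(z)+f_i(y)-f_i(z)\le B\lambda+B\log M+C .$$

At a labeled vertex, $\tau(i,y)\ge t$ means $r_i(y)>0$, and then $\rho_i(y)\le2B^2$ by (10). Hence $M\le B\lambda+B\log M+C$. As $\lambda\ge L_*$, this forces $M\le2B\lambda$.

At unlabeled vertices we also have $\rho_i(y)\le\alpha+B$, so $M\le2B\alpha$. Thus $M\le2BL_t$, which is the second bound in (11).

Now let $\tau(i,y)=t$, and choose any $z\in S_i^t$. The difference in (15) equals $g_i(y)\lambda\ge\lambda/B$. Using (8) for both $y$ and $z$, and then (14),

$$\frac B{p_i(y)}\ge\phi_i(y)\ge-B+f_i(y)-f_i(z)\ge\frac\lambda B-C-B\log(2B\lambda)+2B\log p_i(y).$$

Since $\log p\ge-1/p$ and $\lambda\ge L_*$, it follows that $3B/p_i(y)\ge\lambda/(2B)$. By (8),

$$q_i(y)\le\frac{6B^2}\lambda+\frac B\alpha\le\frac{7B^2}{L_t}.$$

This completes the induction. ■

## Appendix C. Proofs for Large Graphs

**Proof of Lemma 8** For each neighbor $j$ of $i$, put $s_j=\log(p_j(y)/p_i(y))$. With $\kappa=0$ and $\alpha=\infty$, equation (7) gives $\rho_i(y)-d_i\le f_i(y)$, that is,

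$$\sum_jw_{ij}\big(e^{s_j}-1+s_j\big)\le0 .$$

Theorem 7(b) applies at each $j$. It gives $p_j(y)\ge p_i(y)/(AB)$, so $s_j\ge\log(2\gamma)$. Consider

$$G(s)=e^s-1+s-\frac2\gamma\big(e^{\gamma s}-1\big).$$

We have $G(0)=G'(0)=0$, and $G''(s)=e^s-2\gamma e^{\gamma s}\ge0$ for $s\ge\log(2\gamma)$. Thus $G(s_j)\ge0$, and $\sum_jw_{ij}(e^{\gamma s_j}-1)\le0$. Multiplying by $u_i$ proves the lemma. ■

The remaining proofs use random walks, as Calder et al. (2023) do for squared loss.

**Proof of Theorem 9** The problems are $B$-bounded with $B=\max\{2d,K\}$, and their margins are positive integers.

Suppose that $R=o(n)$. Fix $y$ and let $u$ be as in Lemma 8, so $0\le u\le1$. Let $P_t$ be the semigroup of the rate-one simple random walk, and let $\pi$ be the uniform distribution. Let $\sigma$ be the first time that the walk is within distance $R$ of a label. By Lemma 8, $u$ evaluated along the walk stopped at $\sigma$ is a supermartingale. Therefore

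$$(P_tu)_i\le u_i+\mathbb P_i(\sigma\le t).$$

The function $P_tu-u$ has mean zero under $\pi$, so its $L^1(\pi)$ norm is at most $2\mathbb P_\pi(\sigma\le t)$. The spectral gap of the walk is at least $c/n^2$ for some $c=c(d)>0$. Taking $t=sn^2$ gives

$$\|u-\pi(u)\|_{L^1(\pi)}\le2\,\mathbb P_\pi(\sigma\le sn^2)+e^{-cs}.$$

By Donsker's theorem, the rescaled walk converges to Brownian motion on the unit torus, started uniformly. For $d\ge2$, this motion almost surely misses any given point (see Mörters and Peres, 2010, for both facts). Its path on $[0,s]$ therefore stays at positive distance from that point. Translation invariance and a union bound over the labels give $\mathbb P_\pi(\sigma\le sn^2)\to0$ for fixed $s$.

Letting $n\to\infty$ and then $s\to\infty$ shows that $\|u-\pi(u)\|_{L^1(\pi)}\to0$. The map $x\mapsto x^{1/\gamma}$ is Lipschitz on $[0,1]$. So $p_\cdot(y)$ is within $o(1)$ of a constant in $L^1(\pi)$, and hence within $o(1)$ of its mean.

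Conversely, suppose that $R\ge\eta n$ along a subsequence, with $0<\eta\le\varepsilon$. An unlabeled vertex $i$ within distance $\eta n/3$ of a label has that label as its unique nearest one. By Lemma 3(b), all other classes are eliminated at $i$ in round $h(i)$. Since $R-h(i)\ge2\eta n/3$, we have $L_{h(i)}\to\infty$ uniformly over these vertices. By Theorem 7(a), $p_i$ tends uniformly to the point mass on the class of that label. Each such ball contains a fraction of the vertices that is bounded away from zero, and at least two classes occur. So the solution does not collapse. ■

**Proof of Theorem 10** Join a vertex $x$ by a path of $2k$ edges to a vertex labeled $+$. Also make $x$ the root of a complete binary tree of depth $\ell\ge1$. Extend each of its $2^\ell$ leaves by a path of $2k$ edges that ends in a vertex labeled $-$. The problem is $3$-bounded for all $k$ and $\ell$, so $A$ and $\gamma$ are absolute constants.

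The label $+$ is the unique one nearest to $x$, so $\tau(x,-)=2k$ by Lemma 3(b). If $R-2k$ exceeds a suitable constant, Theorem 7(a) gives $p_x(-)\le A/L_{2k}<1/2$.

Now let $R\le k$, with $T$ large enough for (10). Let $x'$ be the midpoint of the path from $x$ to the label $+$. Run a simple random walk from $x$ until it reaches $x'$ or a label $-$. Lemma 8 applies to class $-$ at every vertex visited before that time.

The effective resistance from $x$ to $x'$ is $k$. The effective resistance from $x$ to the set of labels $-$ is at most $1+2k\,2^{-\ell}$. These two parts of the tree meet only at $x$, so the walk stops at $x'$ with probability at most $1/k+2^{1-\ell}$. Optional stopping and (10) give

$$p_x(-)^\gamma\ge\big(\tfrac34\big)^\gamma\big(1-1/k-2^{1-\ell}\big).$$

Fix $\ell$ to be a sufficiently large absolute constant. Then $p_x(-)>1/2$ for all sufficiently large $k$, and the tree has $O(k)$ vertices. ■
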